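# A SHORT PROOF OF THE EXCESS RISK BOUND FOR PROXIMAL DOSE RULES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The main theorem of *Proximal Causal Learning of Optimal Individualized Dose Rule* bounds the regret of a Gaussian-kernel dose rule under unmeasured confounding. Its proof relies on the oracle inequalities and entropy estimates developed for support vector machines. We give a direct proof that uses no chaining, peeling or Talagrand inequality. It yields the stated bound whenever the tail exponent of the covariates is at least their dimension. For heavier tails it yields the bound under an explicit condition on the exponents, and a counterexample shows that the unrestricted statement is false. A corrected bound and the announced convergence rate hold for every tail exponent.

## 1 INTRODUCTION

Outcome-weighted learning chooses a dose rule by maximizing a smoothed estimate of its value (Chen et al., 2016). Anonymous (2026), called *the source* below, extends this method to unmeasured confounding by means of a treatment bridge function (Cui et al., 2024). Its main result, Theorem 4, is an excess risk bound for the fitted rule.

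The source follows the proof of Chen et al. (2016), which is the only route to this bound that we know. That route invokes two results of Steinwart & Christmann (2008). Their Theorem 7.23 is an oracle inequality built on Talagrand's inequality, peeling and chaining. Their Theorem 7.34 estimates the entropy numbers of Gaussian kernels on unbounded domains.

Other analyses give different conclusions. Kallus & Zhou (2018) use the contraction principle, which costs the inverse square of the dose bandwidth. Ai et al. (2024) reduce this cost for VC classes by using the small second moment of the smoothing kernel. Ye et al. (2026) use Bernstein's inequality for classes of fixed dimension. Our argument takes up the second-moment idea and applies it to a penalized Gaussian class.

This paper makes three contributions:

1. We prove the excess risk bound by splitting the covariate space once. Inside a ball, we round Taylor coefficients and take a maximum over finitely many rules. Outside it, we replace each loss term by a linear one and complete a square.
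2. We obtain a corrected bound, and a rate at least as fast as the source's, for every tail exponent.
3. We show that the source's inequality can fail for heavy tails, so it cannot be proved without some restriction.

Section 2 gives the setting, Section 3 the results and Section 4 the limitations. Appendix A contains the whole proof. Appendix B contains the counterexample, which the proof does not use.

## 2 PRELIMINARIES

Let $A$ be a dose in a compact interval $\mathcal A$, let $Y$ be the outcome, and let $U$ be a latent confounder. A rule is a function of $S=(X,W,Z)\in\mathbb R^d$, which collects the covariates and two proxies. A further proxy $Z^*$ is used only in the weights. Write
$$\mu(a,U,S)=\mathbb E[Y(a)\mid U,S],\qquad V(f)=\mathbb E\,\mu(f(S),U,S).$$
The target rule $d^*$ satisfies $d^*(S)\in\mathcal A_\epsilon$, the set of doses at distance at least $\epsilon$ from the endpoints of $\mathcal A$.

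Let $H$ be the reproducing kernel Hilbert space of $k(s,s')=\exp(-|s-s'|^2/\gamma^2)$, with norm $\|\cdot\|$. Given an estimate $\hat q$ of the bridge function $q$, put
$$\Lambda(x)=\phi^{-1}(1-|x|/\phi)_+,\qquad w=Y\hat q(Z^*,A,X),\qquad g_f=w\,\Lambda(A-f(S)).$$
Let $P$ denote expectation over one observation and $P_n$ the average over $n$ i.i.d. observations. The source's Equation 1 is equivalent to
$$\hat f\in\arg\max_{f\in H}\ \{P_ng_f-\lambda\|f\|^2\}.\tag{1}$$
The positive parameters $\phi,\gamma,\lambda$ may depend on $n$. We set $\hat d=\Pi\hat f$, where $\Pi$ projects onto $\mathcal A$. The source regards the fitted values as admissible doses, in which case $\Pi$ changes nothing.

### 2.1 BASIC ASSUMPTIONS

One constant $B\ge1$ serves for all bounds. The first three assumptions come from the source's statements.

**Assumption 1** *(Proximal structure). We have $Y=Y(A)$ and $(Z,Z^*,A)\perp\!\!\!\perp(Y(a),W)\mid(U,X)$. The dose density $\pi(a\mid U,X,Z)$ is positive on $\mathcal A$. With $\pi_0$ the density of $A$ given $S$,*
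$$\mathbb E[q(Z^*,A,X)\mid A,S]=1/\pi_0(A\mid S).$$
*Conditionally on $(A,X,Z)$, every square-integrable $h(U)$ whose mean given $W$ vanishes is zero almost surely.*

**Assumption 2** *(Boundedness). Outcomes lie in $[0,B]$, and $|q|,|\hat q|,|w|\le B$.*

**Assumption 3** *(Smoothness and tails). For some $\alpha>0$ and integer $r\ge1$, the differences $\Delta_h^rd^*=\sum_{j=0}^r(-1)^j\binom rj d^*(\cdot+jh)$ satisfy the Besov condition $\|\Delta_h^rd^*\|_{L_1(\mathbb R^d)}\le B|h|^\alpha$. For some $t\in(0,\infty]$, we have $\mathbb P(|S|>R)\le R^{-t}$ for all $R>1$.*

The source's proof also uses the following conditions, although its Theorem 4 does not list them.

**Assumption 4**

1. *$\hat q$ is independent of the sample.*
2. *$\mu$ is $B$-Lipschitz in the dose.*
3. *The density of $S$ and the density $\pi_0$ are at most $B$.*
4. *$\|d^*\|_{L_2(\mathbb R^d)}\le B$, and $1/\pi$ is square-integrable given $(A,X,Z)$.*

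In the source, the first condition appears in Step I and the second enters through Theorem 3. The third is used in Equation 12 and in the nuisance bound. The fourth is used in Step II (see Remark 1) and when completeness is applied.

## 3 THEORETICAL RESULTS

Fix
$$p_0=\frac d{d+t},\qquad p\in(p_0,1),\qquad\delta>0,\qquad\nu=(1-p)\delta d.$$

**Theorem 1** *Suppose that Assumptions 1–4 hold, and let $b>1+2p_0$. For every $\tau>0$, with probability at least $1-e^{-\tau}$,*
$$V(d^*)-V(\hat d)\le c\left\{\left[\frac1{\gamma^{(1-p)(1+\delta)d}\lambda^p\phi^bn}\right]^{\frac1{2-p}}+\frac\lambda{\gamma^d}+\gamma^\alpha+\phi+\frac{\sqrt\tau}{\phi\sqrt n}+\frac{\|\hat q-q\|_2}{\sqrt\phi}\right\}.\tag{2}$$
*The constant $c$ depends only on $B,\epsilon,d,r,\alpha,t,p,\delta,b$.*

The next statement is the inequality of the source's Theorem 4.

**Corollary 1** *Suppose in addition that $\|\hat q-q\|_2=O_p(n^{-\varphi})$. If $t<d$, suppose also that*
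$$\nu>\alpha(p_0-\tfrac12).\tag{3}$$
*Then for every $\tau>0$ there is a $c$ independent of $n$ such that, with probability at least $1-2e^{-\tau}$,*
$$V(d^*)-V(\hat d)\le c\left\{\left[\frac1{\gamma^{(1-p)(1+\delta)d}\lambda^p\phi^2n}\right]^{\frac1{2-p}}+\frac{\sqrt\tau}{\phi\sqrt n}+\frac\tau{\phi n}+\frac\lambda{\gamma^d}+\frac{\gamma^\alpha}{\phi^2}+\frac{n^{-\varphi}}{\sqrt\phi}+\phi\right\}.\tag{4}$$

For $t\ge d$ there is no restriction on $p$ or $\delta$ beyond the source's. For $t<d$, condition (3) is a lower bound on $\delta$. The source's statement leaves $\delta$ unquantified, but its proof allows every $\delta>0$ and asserts probability $1-3e^{-\tau}$. In that generality the claim is false.

**Proposition 1** *Let $d=1$, $t=1/100$, $\alpha=24$, $\delta=1$, $\varphi=1/4$ and $\tau=4$. There are tuning sequences and a distribution satisfying Assumptions 1–4, with $\hat q=q$, for which the following holds. For every $p\in(p_0,1)$ and every $c$, inequality (4) fails with probability greater than $3e^{-\tau}$ for infinitely many $n$.*

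The gap in the source's argument lies in the constant of the oracle inequality it cites. That constant depends on the Lipschitz constant of the loss (see Hamm & Steinwart, 2021, proof of Theorem A.10). Here the Lipschitz constant has order $1/\phi$, so the constant is not independent of $n$.

The announced rate is unaffected. With $x=(d+\nu)/\alpha$ and $\varphi=1/4$, the source's rate is $n^{-s}$ for $s=\min\{1/6,\,1/(4+3x)\}$.

**Corollary 2** *Suppose that Assumptions 1–4 hold with any $t\in(0,\infty]$, and that $\|\hat q-q\|_2=O_p(n^{-1/4})$. Take*
$$s'=\min\{1/6,\,1/(5+x)\},\qquad\phi=n^{-s'},\qquad\gamma=\phi^{1/\alpha},\qquad\lambda=\phi\gamma^d.$$
*Then $V(d^*)-V(\hat d)\le O_p(n^{-s'})$, and $s'\ge s$.*

**Remark 1** The proof does not use optimality of $d^*$. The source's Step II imposes smoothness and square integrability on the rule that maximizes $Pg_f$. One may take that rule as $d^*$: by Lemma 1 below, its value is within $c(\phi+\|\hat q-q\|_2/\sqrt\phi)$ of the optimum. The proof also permits maximizing (1) over any subset of $H$ that contains the source's approximating function, called $f_0$ below.

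## 4 DISCUSSIONS

Two limitations remain. First, we have not found the exact range in which (4) holds. When $t<d$ and (3) fails, it is false in the case given by Proposition 1, and we do not decide the other cases. Theorem 1 and Corollary 2 apply to all of them. Second, like the source, we analyze a global optimizer of (1), which a difference-of-convex algorithm need not find.

## A TECHNICAL PROOFS

We condition on $\hat q$. The symbols $c$ and $\lesssim$ involve only constants of the kind allowed in Theorem 1. We use three textbook facts.

**Bounded differences** (Boucheron et al., 2013, Theorem 6.2). Suppose that changing one of $n$ independent inputs changes $\Xi$ by at most $K/n$. Then $\Xi\le\mathbb E\Xi+K\sqrt{\tau/(2n)}$ with probability at least $1-e^{-\tau}$.

**Bernstein's inequality for a maximum** (ibid., Corollary 2.6 and Theorem 2.10). If $|h_j|\le K$ and $Ph_j^2\le v$ for $j=1,\dots,M$, then
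$$\mathbb E\max_j(P_n-P)h_j\le\sqrt{\frac{2v\log M}n}+\frac{K\log M}n.\tag{5}$$

**The Gaussian norm** (Wendland, 2005, Theorem 10.12). Let $\mathcal F$ be the unitary Fourier transform. Then $H$ consists of the continuous $f\in L_2(\mathbb R^d)$ for which
$$\|f\|^2=c_d\,\gamma^{-d}\int|\mathcal Ff(\omega)|^2e^{\gamma^2|\omega|^2/4}\,d\omega\tag{6}$$
is finite, where $c_d$ depends only on $d$. Fourier inversion and Cauchy–Schwarz give, for every multi-index $\iota$,
$$\|\partial^\iota f\|_\infty\le c_\iota\,\gamma^{-|\iota|}\|f\|.\tag{7}$$

Finally, $\Lambda$ is a $\phi^{-2}$-Lipschitz probability density bounded by $1/\phi$. Since $\pi_0\le B$, every measurable $f$ satisfies
$$\mathbb E\,\Lambda(A-f(S))^2\le B/\phi.\tag{8}$$

### A.1 SUPPORTING LEMMAS

The first lemma relates $Pg_f$ to the value. Its identification step is the argument of Cui et al. (2024) and of the source.

**Lemma 1** *Let $\beta=\phi+\|\hat q-q\|_2/\sqrt\phi$. For every measurable $f:\mathbb R^d\to\mathbb R$,*
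$$V(d^*)-c\,\mathbb E|f(S)-d^*(S)|-c\beta\ \le\ Pg_f\ \le\ V(\Pi f)+c\beta.$$

**Proof.** By conditional independence, $\pi$ is also the density of $A$ given $(U,S)$, and $\mathbb E[q\mid A,U,S]$ does not depend on $W$. Bayes' formula gives
$$\mathbb E[1/\pi\mid A,S]=1/\pi_0=\mathbb E[q\mid A,S].$$
Completeness therefore gives $\mathbb E[q\mid A,U,S]=1/\pi$. Since also $\mathbb E[Y\mid A,U,S,Z^*]=\mu(A,U,S)$,
$$\mathbb E[Yq\,\Lambda(A-f(S))]=\mathbb E\int_{\mathcal A}\Lambda(a-f(S))\,\mu(a,U,S)\,da.$$
By Cauchy–Schwarz and (8), the left side is within $c\|\hat q-q\|_2/\sqrt\phi$ of $Pg_f$.

Every dose contributing to the integral is within $\phi$ of $\Pi f(S)$. As $\mu\ge0$, the integral is at most $\mu(\Pi f(S),U,S)+B\phi$.

For the lower bound, put $z=\phi+|f(S)-d^*(S)|$. If $z\le\epsilon$, the whole window lies in $\mathcal A$, so the integral is at least $\mu(d^*(S),U,S)-Bz$. If $z>\epsilon$, it is at least $0\ge\mu(d^*(S),U,S)-Bz/\epsilon$. Take expectations. ∎

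The second lemma uses the approximating function of Eberts & Steinwart (2013), as the source does.

**Lemma 2** *There is an $f_0\in H$ with $\|f_0\|^2\lesssim\gamma^{-d}$ and $\mathbb E|f_0(S)-d^*(S)|\lesssim\gamma^\alpha$.*

**Proof.** Let $N$ be standard normal in $\mathbb R^d$, and set
$$f_0(s)=\sum_{j=1}^r(-1)^{j-1}\binom rj\,\mathbb E\,d^*(s+j\gamma N/2).$$
Then $|\mathcal Ff_0|\le2^re^{-\gamma^2|\omega|^2/8}|\mathcal Fd^*|$, so (6) gives the first bound. Moreover, $d^*-f_0=\mathbb E\,\Delta^r_{\gamma N/2}d^*$ has $L_1$ norm at most $B\,\mathbb E|\gamma N/2|^\alpha$. The second bound follows because $S$ has bounded density. ∎

Inside a ball, we use the rounding argument of Kolmogorov & Tikhomirov (1959) at a single scale.

**Lemma 3** *Let $R\ge1$, $\gamma,\eta\in(0,1]$ and $\rho,\kappa>0$. Put $D=(R/\gamma)^d\eta^{-\kappa}/(n\phi)$. Then*
$$\mathbb E\sup_{\|f\|\le\rho}(P_n-P)\big(g_f\mathbb 1_{|S|\le R}\big)\le c_\kappa\big(\rho\eta/\phi^2+\sqrt D+D\big).$$

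**Proof.** Constants in this proof may depend on $\kappa$. Fix an integer $m>d/\kappa$. Cover the ball by $O((R/h)^d)$ cubes of side $h=\gamma\eta^{1/m}$. For each $f$, record the numbers $\gamma^{|\iota|}\partial^\iota f$, $|\iota|<m$, at the centers of the cubes, rounded down to multiples of $\rho\eta$.

By (7), each entry has at most $c/\eta$ possible values. Hence the number $M$ of records satisfies
$$\log M\lesssim(R/\gamma)^d\eta^{-d/m}\log(c/\eta)\lesssim n\phi D.$$
By Taylor's formula and (7), two functions with the same record differ on the ball by $O(\rho\eta+\rho(h/\gamma)^m)=O(\rho\eta)$. Keeping one function per record therefore changes the supremum by $O(\rho\eta/\phi^2)$. Apply (5) with $K=B/\phi$ and, by (8), $v=B^3/\phi$. ∎

Outside the ball, we keep the penalty inside the supremum, in the spirit of Liang et al. (2015). We then replace one summand at a time, as in proofs of the contraction principle (Ledoux & Talagrand, 1991; Meir & Zhang, 2003; Maurer, 2016). Our addition is to use multipliers that are usually zero, because a narrow bump at a random location seldom affects a maximum. This saves a factor $\phi$.

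**Lemma 4** *If $\phi\le1/(12B)$, then*
$$\mathbb E\sup_{f\in H}\Big\{(P_n-P)\big(g_f\mathbb 1_{|S|>R}\big)-\lambda\|f\|^2\Big\}\le\frac{12B^3\,\mathbb P(|S|>R)}{n\lambda\phi^3}.$$

**Proof.** Symmetrize with an independent copy of the sample and independent signs $\sigma_i$, assigning half the penalty to each copy. This bounds the left side by
$$\mathbb E\sup_f\Big\{\sum_{i\in I}\psi_i(f(S_i))-\lambda\|f\|^2\Big\},\qquad\psi_i(a)=\tfrac2n\sigma_iw_i\Lambda(A_i-a),$$
where $I=\{i:|S_i|>R\}$. With $L=2B/(n\phi^2)$, each $\psi_i$ is $L$-Lipschitz and has oscillation at most $L\phi$.

Condition on $S_1,\dots,S_n$. Let the $\zeta_i$ be new independent variables, equal to each of $\pm1$ with probability $6B\phi$ and to $0$ otherwise. We claim that replacing $\psi_i(f(S_i))$ by $L\zeta_if(S_i)$ cannot decrease the expected supremum.

Condition on the other summands, whether already replaced or not. Let $\Phi(f)$ be their sum minus the penalty. It attains its maximum at some $f_1$, since we may restrict to the span of the $k(S_j,\cdot)$, where $\Phi$ is continuous and tends to $-\infty$. Subtract a constant so that $\Phi(f_1)=0$, and put $a_1=f_1(S_i)$. Both $\psi_i(a_1)$ and $L\zeta_ia_1$ have mean zero. The claim is thus $\mathbb EQ\le\mathbb EQ'$, where
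$$Q=\sup_f\{\Phi(f)+\psi_i(f(S_i))-\psi_i(a_1)\},\qquad Q'=\sup_f\{\Phi(f)+L\zeta_i(f(S_i)-a_1)\}.$$

Let $\Psi=\sup_f\{\Phi(f)+L|f(S_i)-a_1|\}$. Always $Q'\ge0$, and $Q'=\Psi$ for at least one of $\zeta_i=\pm1$. Hence $\mathbb EQ'\ge6B\phi\Psi$.

On the other hand, $0\le Q\le\min(\Psi,L\phi)$. Suppose that $|A_i-a_1|\ge2\phi+\Psi/L$. Then $\psi_i(a_1)=0$. Any $f$ with $\psi_i(f(S_i))\ne0$ has $|f(S_i)-a_1|\ge\phi+\Psi/L$, and so $\Phi(f)\le-L\phi$. Thus $Q=0$ in this case. Since $A_i$ has conditional density at most $B$,
$$\mathbb EQ\le2B(2\phi+\Psi/L)\min(\Psi,L\phi)\le6B\phi\Psi.$$
This proves the claim.

After all replacements, completing the square gives
$$\mathbb E\sup_f\Big\{L\Big\langle f,\sum_{i\in I}\zeta_ik(S_i,\cdot)\Big\rangle-\lambda\|f\|^2\Big\}=\frac{L^2}{4\lambda}\,\mathbb E\Big\|\sum_{i\in I}\zeta_ik(S_i,\cdot)\Big\|^2=\frac{3B\phi L^2|I|}{\lambda}.$$
Finally, $\mathbb E|I|=n\,\mathbb P(|S|>R)$. ∎

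### A.2 PROOFS FOR SECTION 3

**Proof of Theorem 1.** Let $T$ be the sum of the first four terms in the braces of (2). The regret is at most $B$, so we may assume $T\le1/(12B)$. In particular, $\phi,\gamma,\lambda\le1$, and Lemma 4 applies.

**Step I.** Comparing $\hat f$ with $f_0$ in (1) gives $\lambda\|\hat f\|^2\le B/\phi+\lambda\|f_0\|^2$. By Lemma 2, $\|\hat f\|^2\le\rho^2:=c_0/(\lambda\phi)$ for a constant $c_0\ge1$. The same comparison gives
$$Pg_{f_0}-Pg_{\hat f}\le\lambda\|f_0\|^2+\Xi,\qquad\Xi=\sup_{\|f\|\le\rho}\big\{(P_n-P)(g_f-g_{f_0})-\lambda\|f\|^2\big\}.$$
Changing one observation changes $\Xi$ by at most $2B/(n\phi)$. By bounded differences and Lemmas 1 and 2, with probability at least $1-e^{-\tau}$,
$$V(d^*)-V(\hat d)\le c(T+\beta)+\frac{B\sqrt{2\tau}}{\phi\sqrt n}+\mathbb E\Xi.$$

**Step II.** It remains to show that $\mathbb E\Xi\lesssim T$. The term $(P_n-P)g_{f_0}$ has mean zero, so $\mathbb E\Xi$ is at most the sum of the bounds in Lemmas 3 and 4. Choose
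$$u=T\gamma^d/\lambda\ge1,\qquad R^d=(u/\phi^2)^{p_0},\qquad\eta=\phi^3/\rho,$$
and put $D_0=(R/\gamma)^d/(n\phi)$. Since $T$ is at least its first term, $1/n\le T^2u^{-p}\gamma^{d+\nu}\phi^b$. Hence
$$D_0\le T^2\,u^{-(p-p_0)}\,\gamma^{\nu}\,\phi^{\,b-1-2p_0}\le T^2.\tag{9}$$

For the outside part, Assumption 3 gives $\mathbb P(|S|>R)\le(u/\phi^2)^{p_0-1}=R^d\phi^2/u$. When $t=\infty$, we have $R=1$ and this probability is zero. The bound in Lemma 4 is therefore at most $12B^3D_0/T\lesssim T$.

For the inside part, $T\ge\phi$ gives $\eta^{-2}=c_0/(\lambda\phi^7)\le c_0u\gamma^{-d}\phi^{-8}$. Take
$$\kappa=2\min\{p-p_0,\ \nu/d,\ (b-1-2p_0)/8\}>0.$$
Then (9) gives $D=D_0\eta^{-\kappa}\lesssim T^2$. The bound in Lemma 3 is therefore $O(\phi+T+T^2)=O(T)$. ∎

**Proof of Corollary 1.** We may assume $\gamma^\alpha\le\phi^2\le1$, since otherwise (4) is trivial. Condition (3) holds automatically when $t\ge d$. Choose $\delta'\in(0,\delta)$ so small that $\nu'=(1-p)\delta'd$ satisfies $\nu-\nu'>\alpha(p_0-\frac12)$. Apply Theorem 1 with $\delta'$ and
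$$b=2+2(\nu-\nu')/\alpha>1+2p_0.$$
Since $\gamma^{\nu'}\phi^b\ge\gamma^\nu\phi^2$, the first term of (2) is at most the first term of (4). Also $\gamma^\alpha\le\gamma^\alpha/\phi^2$. Finally, for a suitable $c_\tau$, we have $\|\hat q-q\|_2\le c_\tau n^{-\varphi}$ outside an event of probability at most $e^{-\tau}$. ∎

**Proof of Corollary 2.** Take $b=3$. The first term of (2) equals $\phi\,(n\phi^{5+x})^{-1/(2-p)}\le\phi$. The other terms are $O_p(\phi)$ because $s'\le1/6$. If $x\le1$, then $s'=1/6\ge s$. If $x>1$, then $5+x<4+3x$, so again $s'\ge s$. ∎

## B A COUNTEREXAMPLE FOR HEAVY TAILS

**Proof of Proposition 1.** We place the covariate on many short, separated intervals. On each of them, the estimator can fit noise at little cost.

**The distribution.** There are no confounders or proxies, so $S=X\in\mathbb R$. Let $A$ be uniform on $[-\frac12,\frac12]$ and independent of $S$. Take $q=\hat q=1$ and $\epsilon=1/4$. For $j\ge1$, put
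$$m_j=j^{-t}-(j+1)^{-t},\qquad I_j=[j-m_j,\,j].$$
Give $S$ density one on $\bigcup_jI_j$. Then $\mathbb P(|S|>R)\le R^{-t}$.

For $J=2,4,8,\dots$, define the disjoint blocks $\mathcal B_J=\{j:J^{55}\le j^{1+t}<2J^{55}\}$. Within a block, $m_j\asymp J^{-55}$, and the total mass is of order $J^{-55/101}$. On the intervals of block $J$, set $\ell=J^{-7}$, $v=J^{-3}$ and
$$\mu(a)=v-\frac{\ell a^2}{a^2+\ell^2},\qquad Y(a)=\mu(a)+\mathbb 1_{a>2\ell}\,(\xi-v/2).$$
Here, given $S$, the variable $\xi$ is Bernoulli$(v/2)$ and independent of $A$. On intervals outside the blocks, set $Y(a)=1-a^2$.

Then $0<Y\le2$, $|\mu'|\le1$, and the optimal rule is $d^*=0$. Assumptions 1–4 hold. Along the subsequence $n=J^{72}$, choose
$$\lambda=J^{-48},\qquad\gamma=J^{-1},\qquad\phi=J^{-8}.$$
The first term of (4) is $J^{-(54-46p)/(2-p)}\le J^{-8}$. All the other terms are also $O(J^{-8})$.

**Noise often favors a wrong dose.** Fix $j\in\mathcal B_J$. All estimates below are uniform in $j$. Put $N=nm_j\asymp J^{17}$ and
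$$G(a)=\sum_{i:S_i\in I_j}Y_i\,(1-|A_i-a|/\phi)_+.$$
For $|a|\le3\ell$, we have $\mathbb EG(a)=N\phi(v+O(\ell))=N\phi v+O(J^2)$.

For $|a|\le\ell$, only observations with $Y_i\le v$ contribute. Thus $G(0)$ and $\phi G'(a)$ have variance at most $2N\phi v^2$. Integrating the centered derivative gives
$$\mathbb E\sup_{|a|\le\ell}|G(a)-\mathbb EG(a)|\le(1+2\ell/\phi)\,v\sqrt{2N\phi}=O(J^{5/2}).$$

In contrast, $G(3\ell)$ is a sum of $n$ i.i.d. terms bounded by $2$, with total variance of order $N\phi v\asymp J^6$. By the Lindeberg central limit theorem, it exceeds its mean by one standard deviation with probability tending to $0.158\ldots$.

Combining these estimates with Markov's inequality and the law of large numbers, we find $c_1>0$ such that, for large $J$, the following event has probability at least $1/8$:
$$G(3\ell)\ge\sup_{|a|\le\ell}G(a)+c_1J^3,\qquad\#\{i:S_i\in I_j\}\le2N.$$
Call $j$ *misleading* when this event occurs.

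**The estimator follows the noise.** Suppose that $j$ is misleading and $|\hat f(j)|\le\ell$. Define
$$f=\hat f+(3\ell-\hat f(j))\,k(j,\cdot).$$
Then $f(j)=3\ell$ and $\|f\|^2-\|\hat f\|^2=9\ell^2-\hat f(j)^2$. Comparison with zero in (1) gives $\|\hat f\|^2\le2/(\lambda\phi)=2J^{56}$. By (7), both $f$ and $\hat f$ vary on $I_j$ by $O(m_jJ^{28}/\gamma)=O(J^{-26})$.

Multiply the objective in (1) by $n\phi$. Replacing $\hat f$ by $f$ has three effects:

- The observations in $I_j$ gain at least $c_1J^3-O(NJ^{-26}/\phi)=c_1J^3-O(J^{-1})$.
- The penalty grows by at most $9n\phi\lambda\ell^2=9J^2$.
- All other observations are at distance at least $1/2$ from $j$. Their contribution changes by $O(n\phi^{-1}e^{-J^2/4})=o(1)$.

For large $J$ the objective increases, which is a contradiction. So $|\hat f(j)|>\ell$ for every misleading $j$. On the corresponding interval, $|\hat d|\ge\ell/2$, and hence $\mu(0)-\mu(\hat d)\ge\ell/5$.

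The fraction of the block's mass carried by misleading intervals has mean at least $1/8$. It is therefore at least $1/16$ with probability at least $1/16>3e^{-4}$. On that event,
$$V(d^*)-V(\hat d)\ge c_2J^{-7-55/101}$$
for a constant $c_2>0$. For large $J$, this exceeds any fixed multiple of $J^{-8}$. ∎
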